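\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Recovering a white noise potential, up to reflection, from random eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $B$ be a Brownian motion and let $L_{\beta}=\beta\,d^{2}/dx^{2}+B'$ on $[0,1]$, with Dirichlet conditions and known $\beta\neq0$. The spectrum of $L_{\beta}$ does not determine $B$. We prove that the spectrum of its $n\times n$ tridiagonal approximation does, in the limit and up to reflection: an explicit formula recovers the path with $L^{2}$ error $O(n^{-1/4})$ in probability. We also prove that, for two different values of $\beta$, the eigenvalues of $L_{\beta}$ with indices in any fixed set containing arbitrarily long runs almost surely determine $B$ up to reflection. In contrast, the entries of the matrix cannot be recovered exactly with probability tending to one. For each $a<1/2$, conditionally on $\sup|B|$ being small enough, with probability tending to one more than $2^{an}$ real diagonals give the same spectrum.
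\end{abstract}

{\bf 2020 Mathematics Subject Classification: 60H25, 34A55, 15B52, 15A29}
\\

\textbf{Keywords:} Stochastic heat equation, white noise, random matrix, inverse spectral problem, isospectral set.

\section{An inverse problem for the stochastic heat model}

When the noise in the stochastic heat equation $\partial_{t}u=\beta\partial_{x}^{2}u+uw'$ is frozen in time, the right-hand side becomes the random Schr\"odinger operator
\[
L_{\beta}u:=\beta u''+uB',\qquad u(0)=u(1)=0,
\]
where $B$ is a standard Brownian motion on $[0,1]$. Throughout, $\beta\neq0$ is a known real number. Put $N=n+1$, $x_{i}=i/N$, $X_{i}=B(x_{i})-B(x_{i-1})$ and $\xi_{i}=\sqrt{N}X_{i}$. Pacheco \cite{P1} approximated $L_{\beta}$ by
\[
A_{n}:=\beta N^{2}
\begin{bmatrix}
-2&1&&\\ 1&-2&\ddots&\\ &\ddots&\ddots&1\\ &&1&-2
\end{bmatrix}
+\sqrt{N}\diag(\xi_{1},\ldots,\xi_{n}).
\]
The convergence in law of the $k$-th eigenvalue of $A_{n}$ to that of $L_{\beta}$ is the subject of \cite{P2}. Han \cite{Han} obtained joint convergence, also for non-Gaussian entries.

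Here we ask what the eigenvalues say about the noise that produced them. They cannot distinguish $B$ from its reflection $B^{*}(x):=B(1)-B(1-x)$. So the most that one can hope to recover is
\[
B^{\sharp}:=\text{the one of $B$ and $B^{*}$ that has the smaller integral over }[0,1].
\]

The classical theory is not encouraging. One Dirichlet spectrum leaves infinitely many parameters of a potential free \cite{PT}, and white noise is no exception (Proposition \ref{PropOne}). Borg's theorem \cite{Borg}, extended to distributional potentials by Hryniv and Mykytyuk \cite{HM}, requires a second spectrum with another boundary condition, and no eigenvalue can be left out. For the matrix, a spectrum corresponds to $n!$ complex diagonals counted with multiplicity \cite{Friedland}. They are all real when the entries are far apart (see also \cite{Saburova}), but $A_{n}$ lies in the opposite regime of very weak disorder.

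We prove three results.
\begin{itemize}
\item An explicit function of the eigenvalues of $A_{n}$ converges to $B^{\sharp}$ in $L^{2}[0,1]$, with error $O(n^{-1/4})$ in probability (Theorem \ref{ThMatrix}). Thus the spectra of the matrices carry information that is lost in the spectrum of their limit.
\item If $\beta\neq\gamma$, the Dirichlet spectra of $L_{\beta}$ and $L_{\gamma}$ together determine $B^{\sharp}$ almost surely. It is enough to keep the indices in any fixed set with arbitrarily long runs of consecutive integers, however sparse it is (Theorem \ref{ThTwo}).
\item The recovery does not come from uniqueness at finite $n$. For $n\geq4$, almost surely at least four real diagonals have the spectrum of $A_{n}$. For each $a<1/2$ and large $n$ there are more than $2^{an}$ of them with probability bounded away from zero (Theorem \ref{ThIso}).
\end{itemize}

The first two results have the same source. Conjugation by $\diag((-1)^{i})$ turns $A_{n}+4\beta N^{2}$ into the matrix with parameter $-\beta$, so the two halves of the spectrum correspond to two diffusion coefficients. With two coefficients one can cancel the first order of perturbation theory and read off the second. In the second order, the path $B$ modulates the high frequencies of its own derivative, and it can be extracted by averaging over the frequency.

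Frequency averaging for a single realization was used by Lassas, P\"aiv\"arinta and Saksman \cite{LPS} in inverse scattering. They recover a parameter of the law of a random potential, while we recover the realization. The use of higher cumulants to obtain what covariances miss is familiar in time series \cite{LR}. Theorem \ref{ThTwo} may also be compared with the number rigidity proved in \cite{GGL}, where the spectrum outside a bounded set determines the number of eigenvalues inside. For a pair of spectra, the high eigenvalues determine the positions of all the others. We know of no earlier work on the questions above.

\subsection{The operator and its spectrum}

Let $\mathcal{W}$ be the space of continuous functions on $[0,1]$ that vanish at $0$, and let $H_{1}$ be the Sobolev space $H^{1}_{0}(0,1)$.

\begin{definition}
For $B\in\mathcal{W}$, the operator $L_{\beta}$ is given by the form
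\[
\langle L_{\beta}u,v\rangle:=-\beta\int_{0}^{1}u'v'\,dx-\int_{0}^{1}(uv)'B\,dx,\qquad u,v\in H_{1}.
\]
\end{definition}

For random variables we write $U=\OO(a)$ if $\|U\|_{L^{p}(\PP)}\leq C_{p}a$ for every $p<\infty$. The symbols $O_{P}$ and $o_{P}$ refer to tightness and to convergence in probability. Constants may depend on the diffusion coefficients. We will use two known results.

\begin{theorem}\label{ThProduct}
\textbf{(Fukushima and Nakao \cite{FN}; Savchuk and Shkalikov \cite{SS}; Hryniv and Mykytyuk \cite{HM}.)}
For $B\in\mathcal{W}$, the spectrum of $L_{\beta}$ consists of simple eigenvalues $-\beta\mu_{j}^{\beta}$, with $\mu_{1}^{\beta}<\mu_{2}^{\beta}<\cdots$. The solution of $u''+\beta^{-1}B'u=-\omega^{2}u$, $u(0)=0$, $u'(0)=\omega$, satisfies
\[
u(1)=\omega\prod_{j\geq1}\frac{\mu_{j}^{\beta}-\omega^{2}}{\pi^{2}j^{2}}.
\]
\end{theorem}

\begin{theorem}\label{ThAsymp}
\textbf{(Dong, Jian and Yuan \cite[Theorem 1.1]{DJY}.)}
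If $B$ is a Brownian motion, then as $j\to\infty$
\[
d_{j}^{\beta}:=\mu_{j}^{\beta}-\pi^{2}j^{2}=-\frac{2}{\beta}\int_{0}^{1}\sin^{2}(\pi jx)\,dB(x)+\OO(1/j).
\]
\end{theorem}

The min-max principle gives $|\mu_{j}^{\beta}|\leq C(j^{2}+\|B\|_{\infty}^{2})$, so this estimate holds for all $j\geq1$.

We first record that one spectrum is not enough. This is a direct combination of two classical theorems.

\begin{proposition}\label{PropOne}
Let $D\subset\mathcal{W}$ be a Borel set that contains at most countably many paths with any given spectrum of $L_{\beta}$. Then $\PP(B\in D)=0$. In particular, $B^{\sharp}$ is not almost surely a Borel function of that spectrum.
\end{proposition}

\begin{proof}
Let $\phi$ be a normalized eigenfunction for $\mu_{1}^{\beta}$. For $t\in\R$ set
\[
\vartheta_{t}(x):=1+(e^{t}-1)\int_{x}^{1}\phi^{2},\qquad \Phi_{t}(B):=B+2\beta\,\vartheta_{t}'/\vartheta_{t}.
\]
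On smooth paths, $\Phi_{t}$ is the isospectral flow of \cite[Chapter 5]{PT}. The form depends affinely and continuously on $B\in\mathcal{W}$, and $\mu_{1}^{\beta}$ is simple. By the implicit function theorem, $B\mapsto\phi^{2}$ and hence $B\mapsto\Phi_{t}(B)-B$ are $C^{1}$ maps from $\mathcal{W}$ to $H_{1}$. By density, $\Phi_{t}$ preserves the spectrum and $\Phi_{t}\Phi_{s}=\Phi_{t+s}$ on all of $\mathcal{W}$.

Ramer's theorem \cite{Ramer} implies the following. If $U$ is a $C^{1}$ map from $\mathcal{W}$ to the Cameron--Martin space, $I+U$ is a homeomorphism, and $I+DU$ is everywhere invertible on the Cameron--Martin space, then $I+U$ carries Wiener measure to an equivalent measure. This applies to $\Phi_{t}$, whose inverse is $\Phi_{-t}$.

Since $\int_{0}^{1}(\Phi_{t}(B)-B)\,dx=-2\beta t$, the map $t\mapsto\Phi_{t}(B)$ is injective. So it meets $D$ for at most countably many $t$. By Fubini's theorem, $\PP(\Phi_{t}(B)\in D)=0$ for some $t$, and therefore $\PP(B\in D)=0$.
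\end{proof}

\subsection{Expansion of the determinant}

We treat the matrix ($N<\infty$) and the operator ($N=\infty$) together. For finite $N$, integrals without limits are sums over the grid:
\[
\int f\,dx:=\frac1N\sum_{i=1}^{N}f(x_{i}),\qquad \int f\,dB:=\sum_{i=1}^{N}f(x_{i})X_{i}.
\]
They include the increment $X_{N}$, which does not appear in $A_{n}$. For $N=\infty$ they are Lebesgue and It\^o integrals over $[0,1]$. In both cases the functions $e_{\nu}(x)=e^{i\pi\nu x}$, with $\nu$ odd and $-N<\nu\leq N$, form an orthonormal basis of $L^{2}(dx)$.

Let $\omega_{k}:=(k-\frac12)\pi$ and
\begin{gather*}
s_{k}:=\int\sin(2\omega_{k}x)\,dB,\qquad c_{k}:=\int\cos(2\omega_{k}x)\,dB,\qquad y_{k}:=c_{k}^{2}+g_{k},\\
g_{k}:=2\iint_{x<z}\big(\cos2\omega_{k}x-\cos2\omega_{k}z\big)\,dB(x)\,dB(z).
\end{gather*}
The variables $s_{k},c_{k}$ with $k\leq N/2$ are independent $N(0,\frac12)$.

For finite $N$, let $\lambda_{1}^{(n)},\ldots,\lambda_{n}^{(n)}$ be the eigenvalues of $A_{n}$. Put $\theta_{k}:=\omega_{k}/N$ and
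\[
F_{k}:=(-1)^{k-1}\sin\theta_{k}\prod_{j=1}^{n}\Big(2\cos\theta_{k}-2-\frac{\lambda_{j}^{(n)}}{\beta N^{2}}\Big),\qquad
\varepsilon_{k}:=\frac{-1}{\beta N\sin\theta_{k}},
\]
for $1\leq k\leq N$. For $N=\infty$ put
\begin{equation}\label{EqFinf}
F_{k}:=\prod_{j\geq1}\Big(1+\frac{d_{j}^{\beta}}{\pi^{2}j^{2}-\omega_{k}^{2}}\Big),\qquad \varepsilon_{k}:=\frac{-1}{\beta\omega_{k}}.
\end{equation}
In both cases $|\varepsilon_{k}|\leq1/(|\beta|k)$ when $k\leq(N+1)/2$.

\begin{lemma}\label{LemExp}
Let $1\leq k\leq(N+1)/2$. There are variables $I_{r,k}$ in the $r$-th Wiener chaos, with $\|I_{r,k}\|_{p}\leq(p-1)^{r/2}/\sqrt{r!}$ for $p\geq2$, such that
\[
F_{k}=1+\sum_{r\geq1}\varepsilon_{k}^{r}I_{r,k}
\quad\text{and, if $N<\infty$,}\quad
F_{N+1-k}=1+\sum_{r\geq1}(-\varepsilon_{k})^{r}I_{r,k}.
\]
They do not depend on $\beta$, and for finite $N$ they are homogeneous polynomials of degree $r$ in $X_{1},\ldots,X_{n}$. The first two are given by
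\begin{equation}\label{EqI12}
2I_{1,k}=s_{k},\qquad 8I_{2,k}=y_{k}+s_{k}^{2}-B(1)^{2}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\omega=\omega_{k}$. For $N=\infty$, let $u$ be the solution in Theorem \ref{ThProduct}. For finite $N$, let $u(0)=0$, $u(x_{1})=\sin\theta_{k}$ and
\[
u(x_{i+1})+u(x_{i-1})=\big(2\cos\theta_{k}-X_{i}/(\beta N)\big)u(x_{i}),
\]
which is the recursion for tridiagonal determinants. In both cases $F_{k}=u(1)/\sin\omega$, and variation of constants gives
\[
u(x)=\sin\omega x+\varepsilon_{k}\int_{t<x}\sin\omega(x-t)\,u(t)\,dB(t).
\]
We iterate this equation and use $\sin\omega(1-t)=\sin\omega\cos\omega t$. This gives the series, with
\[
I_{r,k}=\int_{t_{1}<\cdots<t_{r}}\sin(\omega t_{1})\prod_{l=2}^{r}\sin\omega(t_{l}-t_{l-1})\,\cos(\omega t_{r})\,dB(t_{1})\cdots dB(t_{r}).
\]
The integrand is bounded by $1$ and vanishes at $t_{r}=1$. So $\E I_{r,k}^{2}\leq1/r!$, and hypercontractivity \cite{Janson} gives the other moments. Replacing $k$ by $N+1-k$ replaces $\omega$ by $N\pi-\omega$. This leaves $\varepsilon_{k}$ unchanged and multiplies the integrand, on the grid, by $(-1)^{r}$.

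The formula for $I_{1,k}$ is immediate. For $I_{2,k}$ we use
\[
4\sin a\,\sin(a'-a)\cos a'=(\cos2a-\cos2a')+(\cos2(a'-a)-1).
\]
The first bracket contributes $g_{k}/2$ to $4I_{2,k}$. The second is symmetric and vanishes on the diagonal, so it contributes $(c_{k}^{2}+s_{k}^{2}-B(1)^{2})/2$.
\end{proof}

For finite $N$ and $k\leq(N+1)/2$, we now combine the two halves of the spectrum:
\begin{equation}\label{EqSY}
S_{k}:=\frac{F_{k}-F_{N+1-k}}{\varepsilon_{k}},\qquad
Y_{k}:=\frac{4(F_{k}+F_{N+1-k}-2)}{\varepsilon_{k}^{2}}-S_{k}^{2}.
\end{equation}
These are functions of the eigenvalues of $A_{n}$. By Lemma \ref{LemExp}, uniformly in $N$,
\begin{equation}\label{EqSYapprox}
S_{k}=s_{k}+\OO(k^{-2}),\qquad Y_{k}=y_{k}-B(1)^{2}+\OO(k^{-2}).
\end{equation}

\subsection{Recovery from the matrix}

Given integers $1\leq M\leq K$, write $\Av(a_{k}):=M^{-1}\sum_{k=K+1}^{K+M}a_{k}$. For any two sequences $S,Y$ indexed by $K<k\leq K+2M$, put $\bar{Y}_{l}:=Y_{l}-\Av(Y_{k})$ and, for $0\leq j\leq M$,
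\begin{equation}\label{EqStat}
\hat\sigma_{j}:=\Av(\bar{Y}_{k}S_{k+j}),\qquad
\hat\tau_{j}:=\Av(\bar{Y}_{k}^{3}\bar{Y}_{k+j})-3\Av(\bar{Y}_{k}^{2})\Av(\bar{Y}_{k}\bar{Y}_{k+j}).
\end{equation}
These are an empirical covariance and an empirical fourth cumulant. They do not change when a constant is added to either sequence.

\begin{theorem}\label{ThMatrix}
For $N\geq64$, compute (\ref{EqStat}) from the sequences (\ref{EqSY}) with $K=M=\lfloor N/8\rfloor$. Put $\hat\kappa_{0}:=\sqrt{(\hat\tau_{0}-3)_{+}/24}$, and for $j\geq1$ put $\hat\kappa_{j}:=\hat\tau_{j}/(12\hat\kappa_{0})$, or $0$ if $\hat\kappa_{0}=0$. Then
\[
\hat{B}_{n}(x):=\frac{\operatorname{tr}A_{n}+2\beta nN^{2}}{2N}-\frac{\hat\kappa_{0}}{2}
-\sum_{1\leq j\leq\sqrt{N}}\big(\hat\kappa_{j}\cos2\pi jx+\hat\sigma_{j}\sin2\pi jx\big)
\]
depends only on the eigenvalues of $A_{n}$, and as $n\to\infty$
\[
\|\hat{B}_{n}-B^{\sharp}\|_{L^{2}[0,1]}=O_{P}(n^{-1/4}).
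\]
\end{theorem}

To see what the averages measure, define for $N\leq\infty$
\[
b(x):=\int\sgn(z-x)\,dB(z),\quad \kappa_{j}:=\int b(x)\cos2\pi jx\,dx,\quad \sigma_{j}:=\int b(x)\sin2\pi jx\,dx.
\]
Thus $b(x)=B(1)-2B(x)$ if $N=\infty$, and $b(x_{i})=B(1)-B(x_{i})-B(x_{i-1})$ otherwise. The integral of $e^{2\pi ijx}$ over any interval is at most $C/j$ in modulus when $1\leq j\leq N/2$. Exchanging the order of integration, we get
\begin{equation}\label{EqDecay}
|\kappa_{j}|+|\sigma_{j}|=\OO\big(1/\min(j,N-j)\big),\qquad 0<j<N.
\end{equation}

\begin{lemma}\label{LemAv}
Let $1\leq M\leq K$, $8K\leq N\leq\infty$ and $0\leq j\leq M$. Compute (\ref{EqStat}) from the sequences $(s_{k})$ and $(y_{k})$. Then, uniformly in all these parameters,
\[
\hat\sigma_{j}=\sigma_{j}+\OO(M^{-1/2}),\qquad \hat\tau_{j}=\tau_{j}+\OO(M^{-1/2}),
\]
where $\tau_{0}:=3+24\kappa_{0}^{2}$ and $\tau_{j}:=12\kappa_{0}\kappa_{j}$ for $j\geq1$.
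\end{lemma}

\begin{proof}
The indices $k,l$ below lie in $(K,3K]$.

\emph{Step 1: separation of frequencies.} Let $T$ be the integral operator with kernel $\sgn(z-x)$. A direct calculation shows that $e_{\nu}$ is an eigenfunction. Its eigenvalue is $2i/(\pi\nu)$ if $N=\infty$ and $iN^{-1}\cot(\pi\nu/2N)$ otherwise, so it has modulus at most $1/|\nu|$. Let $P$ be the projection onto the span of the $e_{\nu}$ with $|\nu|<K$. Then
\begin{equation}\label{EqHS}
\|T(I-P)\|_{HS}\leq CK^{-1/2}.
\end{equation}
Let $\E'$ denote expectation conditional on the variables $\int e_{\nu}\,dB$, $|\nu|<K$, and put $\tilde{b}:=\E'b$. This is a combination of the same $e_{\nu}$. Moreover $\|b-\tilde{b}\|_{L^{2}}=\OO(K^{-1/2})$, and $\|\tilde{b}\|_{\infty}\leq\E'\|b\|_{\infty}=\OO(1)$.

The function $\tilde{b}(x)\cos2\omega_{k}x$ contains only frequencies $K<|\nu|<7K$. Expanding it in the $e_{\nu}$, we define
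\[
\tilde{g}_{k}:=2\int\tilde{b}(x)\cos(2\omega_{k}x)\,dB(x),\qquad \tilde{y}_{k}:=c_{k}^{2}-\tfrac12+\tilde{g}_{k}.
\]
Under $\E'$, the family $(s_{k},c_{k},\tilde{g}_{k})_{k}$ is centered and jointly Gaussian.

Let $C_{k}$ be multiplication by $\cos2\omega_{k}x$. Then $g_{k}$ is the double Wiener--It\^o integral of the kernel of $2C_{k}T$. Likewise $\tilde{g}_{k}$ is that of $2C_{k}TP$, with no trace term because $PC_{k}P=0$. So (\ref{EqHS}) gives
\begin{equation}\label{Eqytilde}
y_{k}=\tfrac12+\tilde{y}_{k}+\OO(K^{-1/2}).
\end{equation}

\emph{Step 2: conditional moments.} Note that $2K\leq k+l-1\leq N-2K$. The product-to-sum formulas and (\ref{EqDecay}) give
\begin{align}
m_{lk}:=\E'[c_{l}\tilde{g}_{k}]&=2\int\tilde{b}\cos(2\omega_{l}x)\cos(2\omega_{k}x)\,dx=\kappa_{|l-k|}+\OO(K^{-1/2}),\nonumber\\
\E'[s_{l}\tilde{y}_{k}]&=2\int\tilde{b}\sin(2\omega_{l}x)\cos(2\omega_{k}x)\,dx=\sigma_{l-k}+\OO(K^{-1/2}).\label{EqCov}
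\end{align}
Since $\tilde{b}^{2}$ is orthogonal to $\cos2\pi(k+l-1)x$, we also have
\begin{equation}\label{EqStationary}
\E'[\tilde{y}_{k}\tilde{y}_{l}]=\tfrac12\mathbf{1}_{k=l}+2\int\tilde{b}^{2}\cos2\pi(l-k)x\,dx,
\end{equation}
which depends only on $l-k$.

Tilting the conditional law by $\exp(\sum t_{k}\tilde{g}_{k})$ shifts the mean of $c_{l}$ to $\sum_{k}m_{lk}t_{k}$ and preserves the covariances. Hence, for small $t$,
\begin{align*}
\log\E'e^{\sum t_{k}\tilde{y}_{k}}={}&\tfrac12\E'\Big(\sum_{k}t_{k}\tilde{g}_{k}\Big)^{2}\\
&+\sum_{l}\Big[-\frac{t_{l}+\log(1-t_{l})}{2}+\frac{t_{l}}{1-t_{l}}\Big(\sum_{k}m_{lk}t_{k}\Big)^{2}\Big].
\end{align*}
The part of degree four is $\sum_{l}[t_{l}^{4}/8+t_{l}^{2}(\sum_{k}m_{lk}t_{k})^{2}]$. So the joint cumulant of $(\tilde{y}_{k},\tilde{y}_{k},\tilde{y}_{k},\tilde{y}_{k+j})$ equals $3+24m_{kk}^{2}$ if $j=0$, and $12m_{kk}m_{k,k+j}$ if $j\geq1$. That is,
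\begin{equation}\label{EqCum}
\E'[\tilde{y}_{k}^{3}\tilde{y}_{k+j}]-3\E'[\tilde{y}_{k}^{2}]\,\E'[\tilde{y}_{k}\tilde{y}_{k+j}]=\tau_{j}+\OO(K^{-1/2}).
\end{equation}

\emph{Step 3: concentration.} Let $\Psi=\Av(q(\tilde{y}_{k},\tilde{y}_{k+j},s_{k+j}))$, where $q$ is a fixed polynomial. Its gradient with respect to the part of the noise orthogonal to the range of $P$ is the function
\[
\frac1M\sum_{k=K+1}^{K+2M}\big(\alpha_{k}\sin2\omega_{k}x+\alpha_{k}'\cos2\omega_{k}x+\alpha_{k}''\,\tilde{b}(x)\cos2\omega_{k}x\big),
\]
with coefficients $\alpha_{k},\alpha_{k}',\alpha_{k}''=\OO(1)$. By orthogonality and the bound on $\|\tilde{b}\|_{\infty}$, its norm in $L^{2}(dx)$ is $\OO(M^{-1/2})$. We apply, conditionally, the Gaussian Poincar\'e inequality $\|\Psi-\E\Psi\|_{p}\leq C_{p}\|\,|\nabla\Psi|\,\|_{p}$ of \cite{Pisier}. It gives
\[
\Psi=\E'\Psi+\OO(M^{-1/2}).
\]
In particular $\Av(\tilde{y}_{k})=\OO(M^{-1/2})$, so (\ref{Eqytilde}) yields $\bar{y}_{k}=\tilde{y}_{k}+\OO(M^{-1/2})$. Up to an error $\OO(M^{-1/2})$, we may therefore replace $\bar{y}$ by $\tilde{y}$ in (\ref{EqStat}), and then replace each average by its conditional expectation. The lemma follows from (\ref{EqCov}), (\ref{EqStationary}) and (\ref{EqCum}).
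\end{proof}

\begin{proof}[Proof of Theorem \ref{ThMatrix}]
By (\ref{EqSYapprox}) and H\"older's inequality, the conclusion of Lemma \ref{LemAv} also holds for the sequences (\ref{EqSY}). For $j\leq\sqrt{N}$, the grid coefficients $\kappa_{j},\sigma_{j}$ differ by $\OO(N^{-1/2})$ from those with $N=\infty$. Indeed, on each cell of the grid both $b$ and the trigonometric factor change by $\OO(N^{-1/2})$. From now on $b,\kappa_{j},\sigma_{j},\tau_{j}$ refer to $N=\infty$, and we have
\begin{equation}\label{EqErr}
|\hat\sigma_{j}-\sigma_{j}|+|\hat\tau_{j}-\tau_{j}|=\OO(N^{-1/2}),\qquad 0\leq j\leq\sqrt{N}.
\end{equation}

Reflection replaces $b(x)$ by $-b(1-x)$. So it fixes $B(1)$ and each $\sigma_{j}$, and it changes the sign of each $\kappa_{j}$. Also $\kappa_{0}=\int_{0}^{1}(B^{*}-B)\,dx$ has law $N(0,\frac13)$. With $\iota:=\sgn\kappa_{0}$, the Fourier series of $b$ gives
\begin{equation}\label{EqFourier}
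B^{\sharp}(x)=\frac{B(1)}{2}-\frac{|\kappa_{0}|}{2}-\sum_{j\geq1}\big(\iota\kappa_{j}\cos2\pi jx+\sigma_{j}\sin2\pi jx\big)\quad\text{in }L^{2}[0,1].
\end{equation}

We compare this with $\hat{B}_{n}$ term by term. The first term of $\hat{B}_{n}$ is $B(x_{n})/2=B(1)/2+\OO(N^{-1/2})$. Next,
\[
\big|\hat\kappa_{0}-|\kappa_{0}|\big|\leq\frac{|\hat\tau_{0}-\tau_{0}|}{24|\kappa_{0}|}=O_{P}(N^{-1/2}).
\]
So $\hat\kappa_{0}\geq|\kappa_{0}|/2$ with probability tending to one, and then
\[
\hat\kappa_{j}-\iota\kappa_{j}=\frac{\hat\tau_{j}-\tau_{j}}{12\hat\kappa_{0}}+\iota\kappa_{j}\Big(\frac{|\kappa_{0}|}{\hat\kappa_{0}}-1\Big),\qquad j\geq1.
\]
By (\ref{EqErr}), the squared errors of the coefficients with $j\leq\sqrt{N}$ add up to $O_{P}(N^{-1/2})$. By (\ref{EqDecay}), so do the squares of the omitted coefficients. Parseval's identity finishes the proof.
\end{proof}

\subsection{Recovery from two operators}

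The same averages apply to the limit operators. They can be computed from a single block of consecutive eigenvalues.

\begin{theorem}\label{ThTwo}
Let $\beta\neq\gamma$ be nonzero real numbers, and build $L_{\beta}$ and $L_{\gamma}$ from the same Brownian motion $B$. Let $\Gamma\subset\mathbb{N}$ be a deterministic set containing arbitrarily long runs of consecutive integers. Then $B^{\sharp}$ is almost surely equal to a Borel function of $(\mu_{j}^{\beta},\mu_{j}^{\gamma})_{j\in\Gamma}$.
\end{theorem}

\begin{proof}
Fix $M$. For each $\ell\geq4M$ choose $K\geq2\ell$ such that the block $R:=\{K-\ell,\ldots,K+\ell\}$ lies in $\Gamma$. We let $\ell\to\infty$, and we consider only the $2M$ indices $K<k\leq K+2M$.

Write $F_{k}^{\beta}$ for (\ref{EqFinf}). Taking the logarithm in Lemma \ref{LemExp}, we get
\begin{equation}\label{EqLog}
\beta\log|F_{k}^{\beta}|=-\frac{s_{k}}{2\omega_{k}}+\frac{y_{k}-B(1)^{2}}{8\beta\omega_{k}^{2}}+O_{P}(K^{-3}).
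\end{equation}
Put $a_{j}(\omega):=(\pi^{2}j^{2}-\omega^{2})^{-1}$ and
\[
f_{k}^{\beta}:=\beta\sum_{j\in R}\log|1+a_{j}(\omega_{k})d_{j}^{\beta}|,\qquad h^{\beta}(\omega):=\beta\sum_{j\notin R}a_{j}(\omega)d_{j}^{\beta}.
\]
The number $f_{k}^{\beta}$ is a function of the data.

For $j\notin R$ and $\omega\in[\omega_{K+1},\omega_{K+2M}]$ we have $|\pi j-\omega|\geq|j-K|$. Consequently
\begin{equation}\label{Eqaj}
|a_{j}|\leq\frac{1}{(j+K)|j-K|},\quad |(\omega a_{j})'|\leq\frac{1}{(j-K)^{2}},\quad |(\omega^{2}a_{j})'|\leq\frac{2j}{(j-K)^{2}}.
\end{equation}
Theorem \ref{ThAsymp} gives
\begin{equation}\label{Eqdj}
d_{j}^{\beta}=\OO(1),\qquad \beta d_{j}^{\beta}-\gamma d_{j}^{\gamma}=\OO(1/j).
\end{equation}
In particular $\E\sum_{j\notin R}(a_{j}d_{j}^{\beta})^{2}\leq C/(K^{2}\ell)$. Since $|\log(1+t)-t|\leq t^{2}$ for $|t|\leq\frac12$, it follows that
\[
\beta\log|F_{k}^{\beta}|=f_{k}^{\beta}+h^{\beta}(\omega_{k})+o_{P}(K^{-2}),
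\]
and the same holds for $\gamma$. Let $\rho:=8/(\beta^{-1}-\gamma^{-1})$. Comparing with (\ref{EqLog}), we find
\begin{align*}
S_{k}^{R}&:=-2\omega_{k}f_{k}^{\beta}=s_{k}+2\omega_{k}h^{\beta}(\omega_{k})+o_{P}(1),\\
Y_{k}^{R}&:=\rho\,\omega_{k}^{2}(f_{k}^{\beta}-f_{k}^{\gamma})=y_{k}-B(1)^{2}-\rho\,\omega_{k}^{2}(h^{\beta}-h^{\gamma})(\omega_{k})+o_{P}(1).
\end{align*}

The terms that involve the unobserved eigenvalues are nearly constant in $k$. Indeed, by (\ref{Eqaj}) and (\ref{Eqdj}), the oscillations of $\omega h^{\beta}$ and of $\omega^{2}(h^{\beta}-h^{\gamma})$ on $[\omega_{K+1},\omega_{K+2M}]$ have expectation at most
\[
CM\sum_{j\notin R}(j-K)^{-2}\leq CM/\ell.
\]
Hence $S_{k}^{R}-S_{K+1}^{R}=s_{k}-s_{K+1}+o_{P}(1)$ and $Y_{k}^{R}-Y_{K+1}^{R}=y_{k}-y_{K+1}+o_{P}(1)$. The statistics (\ref{EqStat}) are fixed polynomials in these differences, which are tight. So their values for $(S^{R},Y^{R})$ and for $(s,y)$ differ by $o_{P}(1)$.

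Now use the metric $\E\min(1,|U-V|)$ of convergence in probability. By Lemma \ref{LemAv}, for $j\leq M$ both $\sigma_{j}$ and $\tau_{j}$ lie within $CM^{-1/2}$ of the set of Borel functions of the data. This set is closed and $M$ is arbitrary, so every $\sigma_{j}$ and $\tau_{j}$ belongs to it. Then so do $|\kappa_{0}|$ and $\iota\kappa_{j}=\tau_{j}/(12|\kappa_{0}|)$. By (\ref{EqFourier}), the data determine the continuous function $B^{\sharp}$ up to an additive constant, and $B^{\sharp}(0)=0$ fixes the constant.
\end{proof}

\begin{remark}
Theorem \ref{ThTwo} gives uniqueness within a set of paths of full measure. Its deterministic analogue for potentials in $H^{-1}$ is false. Let $q$ be smooth, of period $1/3$, and not symmetric about $1/2$. The potentials $q+\delta_{1/3}$ and $q+\delta_{2/3}$ are not reflections of each other, yet they are isospectral for every $\beta$. Indeed, if $u$ is the solution of Theorem \ref{ThProduct} for the potential $q$, then either point mass changes $u(1)$ by $-u(\frac13)u(\frac23)/(\beta\omega)$.
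\end{remark}

\subsection{Isospectral matrices}

Theorem \ref{ThMatrix} recovers the normalized partial sums of $\xi=(\xi_{1},\ldots,\xi_{n})$. We finally ask about $\xi$ itself. Let $\mathrm{Iso}(\xi)\subset\R^{n}$ be the set of real vectors that give $A_{n}$ the same spectrum as $\xi$ does.

\begin{theorem}\label{ThIso}
(i) For $n\geq4$, the cardinality of $\mathrm{Iso}(\xi)$ is almost surely a positive multiple of $4$.

(ii) For every $0<a<1/2$ there is $\delta>0$ with the following property, where $E_{\delta}:=\{\|B\|_{\infty}\leq\delta\}$. If the Borel sets $D_{n}\subset\R^{n}$ contain at most $2^{an}$ vectors with any given spectrum, then $\PP(\xi\in D_{n}\mid E_{\delta})\to0$. In particular,
\[
\PP\big(\#\mathrm{Iso}(\xi)>2^{an}\mid E_{\delta}\big)\to1.
\]
\end{theorem}

The event $E_{\delta}$ has a positive probability that does not depend on $n$. So no list of $2^{an}$ candidates computed from the spectrum can contain $\xi$ with probability tending to one.

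Part (ii) will come from a change of variables, and the main work is a lower bound for the Jacobian. We write w.h.p.\ for ``with probability tending to one''.

Let $m:=\lceil N/2\rceil$. In place of $(X_{1},\ldots,X_{N})$ we use the linear coordinates
\[
W:=(s_{1},\ldots,s_{N-m},c_{1},\ldots,c_{m}).
\]
They are independent $N(0,\frac12)$, except that for odd $N$ the last one has variance $1$. In that case $s_{m}=S_{m}=0$. Consider the polynomial map of $\R^{N}$
\[
G(W):=(S_{1},\ldots,S_{N-m},c_{1},Y_{2},\ldots,Y_{m}),\qquad J:=\det DG.
\]

The value of $G$ determines the spectrum. Indeed, it determines $F_{2},\ldots,F_{N-1}$ and $F_{1}-F_{N}$. If two points have the same image, their characteristic polynomials in the variable $z=2\cos\theta$ differ by a polynomial of degree at most $N-2$, which must be a multiple of $\prod_{k=2}^{N-1}(z-2\cos\theta_{k})$. This product has parity $(-1)^{N}$, so it changes $F_{1}$ and $F_{N}$ by opposite nonzero amounts. The multiple is therefore zero.

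The leading part of $J$ turns out to be the determinant of a symmetric matrix.

\begin{lemma}\label{LemSym}
We have $(8\,\partial I_{2,k}/\partial c_{l})_{2\leq k,l\leq m}=\Lambda Q\Lambda^{-1}$, where $\Lambda$ is a deterministic diagonal matrix with $\|\Lambda\|\,\|\Lambda^{-1}\|\leq CN$, and $Q=Q(W)$ is real symmetric and linear in $W$. Moreover:
\begin{enumerate}
\item[(a)] on $E_{\delta}$, $\|Q-2\diag(c_{2},\ldots,c_{m})\|\leq12\delta$;
\item[(b)] w.h.p., $Q$ has no eigenvalue in $[-N^{-6},N^{-6}]$;
\item[(c)] w.h.p., for all $t\geq N^{-1/5}$, $Q$ has at most $Cmt$ eigenvalues in $[-t,t]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $(s,c)\mapsto(s,-c)$ reverses $(X_{1},\ldots,X_{n})$ and changes the sign of $X_{N}$. It preserves the spectrum, and hence the quadratic form $I_{2,k}$. So this form has no mixed terms in $s$ and $c$, and we may differentiate at $s=0$. This amounts to replacing $X$ by $V$, where $V_{i}=(X_{i}-X_{N-i})/2$ for $i\leq n$ and $V_{N}=X_{N}$.

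Put $v_{i}:=V_{1}+\cdots+V_{i}-V_{N}/2$ for $0\leq i\leq N$. Then $v_{N}=-v_{0}$ and $v_{n-i}=v_{i}$. For the noise $V$ we have $B(1)^{2}=4v_{0}^{2}$ and
\[
c_{k}=\sum_{i=1}^{N}\cos(2i\theta_{k})(v_{i}-v_{i-1}),\qquad g_{k}=-2\sum_{i=1}^{N}\cos(2i\theta_{k})(v_{i}^{2}-v_{i-1}^{2}).
\]
Let $\psi_{k}(i):=w_{k}\sin((2i+1)\theta_{k})$ for $0\leq i\leq n$. Here $w_{k}=\sqrt{2/N}$, except that $w_{m}=\sqrt{1/N}$ for odd $N$. Then $\sum_{k\leq m}w_{k}^{2}=1$, and $\psi_{1},\ldots,\psi_{m}$ is a Euclidean orthonormal basis of the vectors that are symmetric under $i\mapsto n-i$. Put $\Lambda_{k}:=2\sin\theta_{k}/w_{k}$. Summation by parts gives, for any sequence $p$,
\[
\sum_{i=1}^{N}\cos(2i\theta_{k})(p_{i}-p_{i-1})=-p_{0}-p_{N}+\Lambda_{k}\sum_{i=0}^{n}p_{i}\psi_{k}(i).
\]
We apply this to $v$ and to $v^{2}$, and use (\ref{EqI12}). The result is
\[
v=\sum_{l\leq m}\Lambda_{l}^{-1}c_{l}\psi_{l},\qquad 8I_{2,k}=c_{k}^{2}-2\Lambda_{k}\sum_{i=0}^{n}v_{i}^{2}\psi_{k}(i).
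\]
Differentiation gives the stated factorization, with
\[
Q_{kl}=2c_{k}\mathbf{1}_{k=l}-4\sum_{i=0}^{n}v_{i}\psi_{k}(i)\psi_{l}(i).
\]
The matrix given by the last term has norm at most $4\|v\|_{\infty}$. Since $\|v\|_{\infty}\leq3\|B\|_{\infty}$, we obtain (a).

For (b), consider the noise $V^{0}$ with $V^{0}_{1}=1$, $V^{0}_{n}=-1$ and all other entries zero. It has $c_{k}=2\cos2\theta_{k}$ and $(v_{0},\ldots,v_{n})=(0,1,\ldots,1,0)$. Its matrix is
\[
Q^{0}_{kl}=-8\sin\theta_{k}\sin\theta_{l}\,(\mathbf{1}_{k=l}-w_{k}w_{l}),\qquad 2\leq k,l\leq m.
\]
Since $\sum_{k\geq2}w_{k}^{2}=1-2/N$ and $\sin\theta_{k}\geq1/N$, we have $Q^{0}\leq-N^{-3}I$. Decompose $X=\zeta V^{0}+X^{\perp}$ orthogonally. Then $\zeta$ is independent of $X^{\perp}$ and has density at most $\sqrt{N}$. Each ordered eigenvalue of $Q$ decreases in $\zeta$ at a rate of at least $N^{-3}$. So (b) fails with probability at most $2mN^{-3}\sqrt{N}\to0$.

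For (c), let $\tilde{v}$ be the part of $v$ that comes from $l\leq\sqrt{N}$. Since $|\psi_{l}(i)|/\Lambda_{l}\leq1/l$, each entry of $v-\tilde{v}$ is a centered Gaussian variable of variance at most $CN^{-1/2}$. Hence $4\|v-\tilde{v}\|_{\infty}\leq N^{-1/5}$ w.h.p. Replace $v$ by $\tilde{v}$ in $Q$ and keep only the indices $k,l>\sqrt{N}$. Let $\mathcal{N}(t)$ be the number of eigenvalues of this matrix in $[-t,t]$.

Given $(c_{l})_{l\leq\sqrt{N}}$, the matrix is a fixed symmetric matrix plus a diagonal of independent variables with densities at most $1$. For such matrices, Wegner's estimate \cite{Wegner} bounds the mean of $\mathcal{N}(t)$ by $Cmt$, with an absolute constant. Changing one diagonal entry changes $\mathcal{N}(t)$ by at most $1$, so the conditional variance is at most $m$ by the Efron--Stein inequality. We apply Chebyshev's inequality at $t=2^{r}N^{-1/5}$, $r\geq0$, and sum over $r$. This shows that w.h.p.\ $\mathcal{N}(t)\leq Cmt$ for all $t\geq N^{-1/5}$. Finally, by Weyl's inequality and interlacing, $Q$ has at most $\mathcal{N}(2t)+2\sqrt{N}$ eigenvalues in $[-t,t]$.
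\end{proof}

Next we show that the higher orders do not make the Jacobian much smaller. The tool is Cartan's estimate, whose use for determinants is familiar from localization theory \cite{Bourgain}.

\begin{lemma}\label{LemJac}
W.h.p., $|J(W)|\geq\exp(-N^{0.92})\,|\det Q(W)|$.
\end{lemma}

\begin{proof}
In computing $J$ we may delete the row and column of $c_{1}$, and replace $Y_{k}$ by $Y_{k}+S_{k}^{2}$. By Lemma \ref{LemExp},
\[
S_{k}=2\sum_{r\text{ odd}}\varepsilon_{k}^{r-1}I_{r,k},\qquad Y_{k}+S_{k}^{2}=8\sum_{r\geq2\text{ even}}\varepsilon_{k}^{r-2}I_{r,k}.
\]
By homogeneity we obtain, for complex $t$,
\[
J(tW)=t^{m-1}\det\big(\mathsf{M}+\mathsf{E}(t)\big),\qquad
\mathsf{M}=\begin{bmatrix}I&0\\ \mathsf{C}&\Lambda Q\Lambda^{-1}\end{bmatrix}.
\]
Here $\mathsf{C}=(8\,\partial I_{2,k}/\partial s_{l})$, and $\mathsf{E}(t)$ collects the terms with $r\geq3$, so that $\mathsf{E}(0)=0$.

Since $I_{r,k}$ lies in the $r$-th chaos, $\E|\nabla I_{r,k}|^{2}\leq2r/r!$. Thus $\E\|\mathsf{C}\|_{HS}^{2}\leq CN$. Also, for each row of $\mathsf{E}(t)$ with index $k$, the supremum of its Euclidean norm over $|t|\leq11$ has mean at most $Ck^{-2}$. By Markov's inequality, the following hold w.h.p.\ for all $|t|\leq11$: $\|\mathsf{C}\|\leq N^{0.51}$, $\|\mathsf{E}(t)\|\leq N$, and the rows of $\mathsf{E}(t)$ with $k>N^{0.9}$ form a matrix of trace norm at most $N^{-0.89}$.

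By Lemma \ref{LemSym}(b) and (c), w.h.p.\ $\|Q^{-1}\|\leq N^{6}$, and $Q^{-1}$ is a matrix of rank at most $CN^{0.8}$ plus a matrix of norm at most $N^{0.2}$. The block formula for the inverse then shows that $\|\mathsf{M}^{-1}\|\leq N^{8}$, and that $\mathsf{M}^{-1}$ is a matrix of rank at most $CN^{0.8}$ plus a matrix of norm at most $CN^{1.71}$. Therefore $\mathsf{E}(t)\mathsf{M}^{-1}$ has norm at most $N^{9}$, and it is a matrix of rank at most $CN^{0.9}$ plus a matrix of trace norm at most $CN^{0.82}$.

Consider the polynomial $f(t):=\det(I+\mathsf{E}(t)\mathsf{M}^{-1})$, for which $f(0)=1$. Its modulus is at most the product of $1+\varsigma$ over the singular values $\varsigma$ of $\mathsf{E}(t)\mathsf{M}^{-1}$. So w.h.p.
\[
H:=\max_{|t|\leq11}\log|f(t)|\leq CN^{0.9}\log N.
\]
Cartan's estimate \cite[Chapter I, Theorem 11]{Levin} states that, for such a function and $0<\eta\leq1$, one has $\log|f|\geq-(2+\log\frac{3e}{2\eta})H$ in $|t|\leq2$, outside discs whose radii add up to at most $8\eta$. We take $\eta=1/N$. Then w.h.p.\ the set of $t\in[1,2]$ with $|f(t)|<\exp(-N^{0.92})$ has length at most $16/N$.

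Let $Z\subset\R^{N}$ be the set where the inequality of the lemma fails. Since $f(t)=J(tW)/\det Q(tW)$, the set of $t$ just described is $\{t\in[1,2]:tW\in Z\}$. Let $U$ be uniform on $[1,1+N^{-3/4}]$ and independent of $W$. Then $\PP(UW\in Z)\leq16N^{-1/4}+o(1)$. For $t$ in this interval, the relative entropy of the law of $tW$ with respect to that of $W$ is at most $CN(t-1)^{2}\leq CN^{-1/2}$. Pinsker's inequality now gives $\PP(W\in Z)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThIso}]
(i) Let $\chi:\R^{n}\to\R^{n}$ send $\xi$ to the coefficients of the characteristic polynomial of $A_{n}$. This map is proper, because the spectrum determines $\operatorname{tr}A_{n}^{2}$. The leading part of its Jacobian is a nonzero multiple of the Vandermonde determinant, so $\chi(\xi)$ has a density.

Let $\Sigma$ be the image under $\chi$ of the vectors that are fixed by reversal. It is a closed semialgebraic set of dimension at most $\lceil n/2\rceil\leq n-2$, so its complement is connected. Reversal acts freely on $\chi^{-1}(\R^{n}\setminus\Sigma)$, and $\chi$ induces a proper smooth map from the quotient manifold to $\R^{n}\setminus\Sigma$. Its degree modulo $2$ is zero, since polynomials with a nonreal root are not attained. By Sard's theorem, $\chi(\xi)$ is almost surely a regular value outside $\Sigma$. Then $\mathrm{Iso}(\xi)$ consists of an even number of pairs, and it contains $\xi$.

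(ii) Let $0<\delta,\eta<1$. The estimates below hold on $E_{\delta}$ outside an event of vanishing probability, and $C$ does not depend on $\delta$ or $\eta$.

Let $q_{i}$ be the eigenvalues of $Q$. By Lemma \ref{LemSym}(a) and Weyl's inequality, $\prod_{i}(|q_{i}|+12\delta)\geq\prod_{k\geq2}|2c_{k}|$. By (b) and (c),
\[
\sum_{i}\log\Big(1+\frac{12\delta}{|q_{i}|}\Big)\leq\sum_{|q_{i}|\geq N^{-1/5}}\sqrt{\frac{12\delta}{|q_{i}|}}+CN^{4/5}\log N\leq C\sqrt{\delta}\,m+o(m).
\]
Together with Lemma \ref{LemJac}, this gives
\begin{equation}\label{EqJlow}
\log|J(W)|\geq\sum_{k=2}^{m}\log|2c_{k}|-C\sqrt{\delta}\,m-o(m).
\end{equation}

Let $\varphi$ be the density of $W$. Let $p_{\eta}$ be the probability density on $\R$ proportional to
\[
\big(\pi(y_{+}+\eta)\big)^{-1/2}\exp(-y_{+}-y_{-}/\eta),
\]
where $y_{\pm}=\max(\pm y,0)$. The integral of this expression is at most $e^{\sqrt{\eta}}$, and $\log p_{\eta}$ is Lipschitz with constant $2/\eta$. Let $\varrho$ be the product density on $\R^{N}$ whose first $N-m+1$ factors are $N(0,\frac12)$ and whose other factors are $p_{\eta}$.

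We have $g_{k}=2\sum_{i}\cos(2i\theta_{k})b(x_{i})X_{i}$, so Bessel's inequality gives
\[
\sum_{k\leq m}g_{k}^{2}\leq4N\|b\|_{\infty}^{2}\sum_{i}X_{i}^{2}\leq C\delta^{2}m.
\]
By (\ref{EqSYapprox}), it follows that $\sum_{k}|Y_{k}-c_{k}^{2}|\leq C\delta m+o(m)$ and $\sum_{k}|S_{k}^{2}-s_{k}^{2}|=o(m)$. Hence
\begin{equation}\label{EqRatio}
\log\frac{\varrho(G(W))}{\varphi(W)}\geq-\frac12\sum_{k=2}^{m}\log(c_{k}^{2}+\eta)-\Big(\sqrt{\eta}+\frac{C\delta}{\eta}\Big)m-o(m).
\end{equation}
We add (\ref{EqJlow}) and (\ref{EqRatio}) and apply the law of large numbers:
\[
\frac1m\log\frac{\varrho(G(W))|J(W)|}{\varphi(W)}\geq\log2-\frac12\E\log\Big(1+\frac{\eta}{c_{1}^{2}}\Big)-\sqrt{\eta}-\frac{C\delta}{\eta}-C\sqrt{\delta}-o(1).
\]
Fix $a'\in(a,\frac12)$ and recall that $m\geq n/2$. Choosing first $\eta$ and then $\delta$ small enough, we obtain
\begin{equation}\label{EqGain}
\varrho(G(W))\,|J(W)|\geq2^{a'n}\varphi(W)
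\end{equation}
on $E_{\delta}$, outside an event of vanishing probability.

Let $\tilde{D}_{n}\subset\R^{N}$ be the set of points whose vector $\xi$ lies in $D_{n}$. The value of $G$ determines the spectrum and $c_{1}$, while $\xi$ and $c_{1}$ determine $X_{N}$. So $G$ is at most $2^{an}$-to-one on $\tilde{D}_{n}$, and the area formula gives
\[
\int_{\tilde{D}_{n}}\varrho(G(w))\,|J(w)|\,dw\leq2^{an}.
\]
With (\ref{EqGain}), this yields $\PP(\{\xi\in D_{n}\}\cap E_{\delta})\leq2^{(a-a')n}+o(1)\to0$. For the last assertion, take for $D_{n}$ the semialgebraic set $\{\xi:\#\mathrm{Iso}(\xi)\leq2^{an}\}$.
\end{proof}

\begin{remark}
We do not know whether the rate $n^{-1/4}$ in Theorem \ref{ThMatrix} is optimal. Nor do we know whether $\mathrm{Iso}(\xi)$ is exponentially large with probability tending to one when we do not condition on $E_{\delta}$.
\end{remark}

\end{document}
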